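\documentclass[a4paper,DIV=11,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Vrt}[1]{\lVert #1\rVert}
\newcommand{\Ang}[1]{\langle #1\rangle}

\begin{document}
\title{Fr\'echet derivatives of expected functionals of stopped diffusions: corrected formulas and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

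\begin{abstract}
We study how the expectation of a functional of a stopped stochastic differential equation, plus a quadratic control cost, depends on the drift. The main theorem of Lie (arXiv:2106.09149) gives two derivative formulas for this objective and asserts strict convexity. We show by an explicit example that all three claims are false, and give a short proof of a corrected theorem. We assume weak well-posedness, a positive lower bound on the nonzero singular values of the diffusion coefficient, an exponential moment for the stopping time, and square integrability of the functional. Changes of drift are bounded and lie in the range of the diffusion coefficient. The objective is then analytic, and one application of the Cauchy--Schwarz inequality yields its Fr\'echet derivatives of all orders. If the assumptions hold on a convex set of controls, then a point of this set at which the derivative vanishes in all directions minimises the objective over the set. Such a point is unique up to null sets and values after the stopping time.
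\end{abstract}

\section{Introduction}
\label{sec:intro}

Sensitivity analysis and gradient methods for stochastic control both require derivatives of expected path functionals with respect to the drift of a stochastic differential equation (SDE). For a fixed time horizon, Girsanov's theorem gives the first Gateaux derivative \cite[Proposition 3.1]{Fournie}, and this is also a Fr\'echet derivative \cite{KLP}. Motivated by the importance sampling method of \cite{HS}, Lie \cite{Lie21} considered higher derivatives and unbounded stopping times $\tau$.

Let $\mu^u$ be the law of the solution under a change of drift $u$, and let $M^v$ be the Girsanov martingale of a direction $v$. The main theorem of that paper, \cite[Theorem 4.10]{Lie21}, concerns the objective $\Phi(u)=\E^u[\phi_\tau+\lambda(M^u_\tau)^2]$. It asserts that $\Phi$ is twice Fr\'echet differentiable, with
\begin{align}
 D\Phi(u)(v)&=\E^u\big[\big(\phi_\tau+\lambda((M^u_\tau)^2+2M^u_\tau)\big)M^v_\tau\big],\label{eq:old1}\\
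 D^2\Phi(u)(v,w)&=\E^u\big[\big(\phi_\tau+\lambda((M^u_\tau)^2+4M^u_\tau+2)\big)M^v_\tau M^w_\tau\big],\label{eq:old2}
\end{align}
the latter for nonconstant $\phi_\tau$. If the diffusion is uniformly elliptic and $\phi_\tau$ is bounded below, it further asserts that $\Phi$ is strictly convex and has at most one critical point. The proof uses \cite[Lemma 3.7]{Lie21}, which identifies the $n$-th derivative of $u\mapsto\E^u[\phi_\tau]$ with $\E^u[\phi_\tau\prod_k M^{v_k}_\tau]$.

\emph{The theorem cannot be proved as stated.} Example~\ref{exa:counter} satisfies all its hypotheses and contradicts \eqref{eq:old1}, \eqref{eq:old2}, convexity, and the case $n=2$ of the lemma. The cause is that the driving Brownian motion, and hence $M^v$, is shifted when the measure changes. This shift is omitted in \cite{Lie21}.

We prove a corrected statement, Theorem~\ref{thm:main}. It retains differentiability, now of every order and with corrected formulas. It also retains uniqueness of the critical point, once controls that agree almost everywhere up to time $\tau$ are identified. We add one hypothesis to those of \cite{Lie21}: changes of drift must take values in the range of the diffusion coefficient. This is automatic if the coefficient is invertible, and without it $\Phi$ may be discontinuous (Remark~\ref{rem:range}). We do not need invertibility, a lower bound on $\phi_\tau$, or nonconstancy of $\phi_\tau$.

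The proof is much shorter than the argument in \cite{Lie21}. There, a first-order remainder is estimated using martingale moment inequalities and a multinomial rearrangement of the exponential series, following \cite{KLP}. Higher derivatives are then treated by two inductions. We instead sort the Girsanov density into terms that are homogeneous in $v$. A single random variable dominates all these terms, Cauchy--Schwarz bounds its $L^2$ norm, and rescaling $v$ gives geometric decay. This treats all orders together. An algebraic identity handles the control cost, and analytic continuation along a segment takes the place of convexity.

The ingredients are classical. The homogeneous terms are the Hermite martingales \cite[Chapter IV, \S3]{RY}. Carlen and Kr\'ee \cite{CK} studied the $L^p$ convergence of their sum by means of sharp Burkholder--Davis--Gundy constants, which we do not need. Our use of Cauchy--Schwarz is the one that relates Novikov's and Kazamaki's criteria, and it also occurs in \cite[Section 6]{Lie21}. The closest higher-order result that we know is due to Liang \cite{Liang}, who uses Hermite expansions and multiple Wiener integrals to differentiate Brownian first-passage probabilities in deterministic directions on a finite horizon. See also \cite[Lemma 7.41]{IBP} for $L^p$ derivatives of stochastic exponentials. For feedback controls, the correct first Gateaux derivative of $\Phi$ appears in \cite[Proposition 3.2]{RQRS}. The first-order formula for $u\mapsto\E^u[\phi_\tau]$ in \cite[Lemma 3.6]{Lie21}, which is used in \cite{ZLM}, is correct under the range condition.

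Optimality of critical points is known for Markov problems on a finite horizon \cite[Proposition 2]{AM}. Our formula for the optimality gap is a form of the Gibbs variational principle, cf.\ \cite{BD}. For convexity with respect to the law, as opposed to the drift, see \cite{BCRW}.

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:derivatives} states the key estimate and differentiates expected functionals. Section~\ref{sec:convexity} contains the counterexample and the corrected theorem. Section~\ref{sec:application} treats first exit problems. The key estimate is proved in Section~\ref{sec:proofs}.

\section{Setup}
\label{sec:setup}

Let $X$ be the coordinate process on $\mathbf W=C(\R_{\geq0};\R^d)$, and let $(\F_t)_{t\ge0}$ be the right-continuous filtration that it generates. Fix predictable functions $f$, $g$, $\phi$ on $\R_{\geq0}\times\mathbf W$ with values in $\R^{d\times d}$, $\R^d$, $\R$ respectively. Fix also a stopping time $\tau$ and an initial distribution. We write $A^+$ for the pseudoinverse of a matrix $A$, and consider
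\begin{equation}
\label{eq:sde}
 \ud X_t=(g+u)(t,X)\ud t+f(t,X)\ud B_t .
\end{equation}

\begin{assumption}
\label{asmp:sde}
For $u=0$, equation \eqref{eq:sde} has a weak solution, which is unique in law. For some $\alpha>0$, the inequality $y^\top(ff^\top)^+y\leq\alpha^{-2}\abs y^2$ holds on $\R_{\geq0}\times\mathbf W$ for all $y\in\R^d$.
\end{assumption}

Let $V$ be the Banach space of bounded predictable $\R^d$-valued functions $v$ whose value at each point lies in the range of $f$ at that point, with the supremum norm $\Vrt\cdot_V$. For invertible $f$, this is the space used in \cite{Lie21}. For $u,v,w\in V$, put
\begin{equation*}
 \Ang{v,w}_t:=\int_0^t v^\top(ff^\top)^+w\ud s,\qquad
 M^{v,u}_t:=\int_0^t v^\top(ff^\top)^+\big(\ud X_s-(g+u)\ud s\big),
\end{equation*}
and $\Ang v:=\Ang{v,v}$. Assumption~\ref{asmp:sde} gives
\begin{equation}
\label{eq:bracket}
 \abs{\Ang{v,w}_t}\leq\alpha^{-2}\Vrt v_V\Vrt w_V\,t.
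\end{equation}

We use Girsanov's theorem in the following form \cite[Chapter IX, Theorems 1.10 and 1.11]{RY}. It applies because every $u\in V$ equals $ff^\top h$ for the bounded function $h=(ff^\top)^+u$. For every $u\in V$, equation \eqref{eq:sde} has a weak solution with a unique law $\mu^u$ on $\mathbf W$. On $\F_t$, the density of $\mu^{u+v}$ with respect to $\mu^u$ is
\[
 \Ex(M^{v,u})_t:=\exp\big(M^{v,u}_t-\tfrac12\Ang v_t\big).
\]
Let $\E^u$ denote expectation under $\mu^u$. Optional stopping on $\{\tau\le t\}$, followed by $t\to\infty$, gives
\begin{equation}
\label{eq:reweight}
 \mu^{u+v}(A\cap\{\tau<\infty\})=\E^u\big[1_{A\cap\{\tau<\infty\}}\Ex(M^{v,u})_\tau\big],\qquad A\in\F_\tau .
\end{equation}
In particular, all the laws under which $\tau$ is almost surely finite are equivalent on $\F_\tau$.

Under $\mu^u$, the process $M^{v,u}=\int(f^+v)^\top\ud B$ is the local martingale called $M^v$ in the introduction. Its covariation with $M^{w,u}$ is $\Ang{v,w}$. If $\E^u[\tau]<\infty$, then $M^{v,u}_\tau$ has mean zero and variance $\E^u[\Ang v_\tau]$. We record the base point $u$ in the notation because, by definition,
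\begin{equation}
\label{eq:shift}
 M^{v,u}=M^{v,u+w}+\Ang{v,w}.
\end{equation}
This is the shift mentioned in the introduction.

\begin{remark}
\label{rem:range}
The range condition cannot simply be dropped. Take $d=1$, $f=g=0$, $X_0=0$, $\tau=1$ and $\phi_\tau=1_{\{X_1>0\}}$. Assumption~\ref{asmp:sde} holds, but the constant change of drift $a$ gives $X_t=at$ and $\Phi(a)=1_{\{a>0\}}$.
\end{remark}

We also recall a standard fact about power series; see e.g.\ \cite{Chae}. Let $A_n$, $n\geq0$, be symmetric $n$-linear maps from $V^n$ to a Banach space, and suppose that $\Vrt{A_n(v,\ldots,v)}\leq C(\Vrt v_V/r)^n$ for some $C,r>0$. Polarisation gives $\Vrt{A_n}\leq Cr^{-n}n^n/n!\leq C(e/r)^n$. Thus the series $F(u+v)=\sum_nA_n(v,\ldots,v)$ and its termwise derivatives converge uniformly for small $v$. Consequently $F$ is infinitely Fr\'echet differentiable near $u$, with $D^nF(u)=n!\,A_n$. We call such a map \emph{analytic at $u$}.

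\section{Fr\'echet derivatives}
\label{sec:derivatives}

The following condition on the stopping time is \cite[Assumption 3.2]{Lie21}.

\begin{assumption}
\label{asmp:tau}
The set $U\subset V$ is convex and contains $0$. For each $u\in U$, there is $\kappa_u>0$ with $\E^u[e^{\kappa_u\tau}]<\infty$.
\end{assumption}

Fix $u\in U$, and set $Z(v):=\Ex(M^{v,u})_\tau$. Multiplying the series for $\exp(M^{v,u}_\tau)$ and $\exp(-\frac12\Ang v_\tau)$ gives, almost surely,
\begin{equation}
\label{eq:hermite}
 Z(v)=\sum_{n=0}^\infty\frac{H_n(v)}{n!},\qquad
 \frac{H_n(v)}{n!}:=\sum_{j+2k=n}\frac{(M^{v,u}_\tau)^j}{j!}\,\frac{(-\frac12\Ang v_\tau)^k}{k!}.
\end{equation}
The Hermite polynomial $H_n(v)$ is homogeneous of degree $n$ in $v$. It is the diagonal of the symmetric $n$-linear expression
\begin{equation*}
 H_n(v_1,\ldots,v_n):=\sum_\pi(-1)^{\abs\pi}\prod_{\{i,j\}\in\pi}\Ang{v_i,v_j}_\tau\prod_{\ell\notin\bigcup\pi}M^{v_\ell,u}_\tau ,
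\end{equation*}
where $\pi$ runs over all collections of disjoint pairs in $\{1,\ldots,n\}$. Indeed, there are $n!/(2^kk!(n-2k)!)$ collections of $k$ pairs. For example, $H_1(v)=M^{v,u}_\tau$ and $H_2(v,w)=M^{v,u}_\tau M^{w,u}_\tau-\Ang{v,w}_\tau$.

All our derivative formulas rest on the next estimate, which is proved in Section~\ref{sec:proofs}.

\begin{lemma}
\label{lem:key}
Suppose that Assumptions~\ref{asmp:sde} and~\ref{asmp:tau} hold, and let $u\in U$. There are $C,r>0$ such that
\begin{equation}
\label{eq:key}
 \Vrt{H_n(v)/n!}_{L^2(\mu^u)}\leq C\,(\Vrt v_V/r)^n,\qquad v\in V,\ n\geq0 .
\end{equation}
If $\Vrt v_V<r$, then the series \eqref{eq:hermite} converges in $L^2(\mu^u)$, the process $\Ex(M^{v,u})$ stopped at $\tau$ is an $L^2(\mu^u)$-bounded martingale, and $Z(v)$ is the density of $\mu^{u+v}$ with respect to $\mu^u$ on $\F_\tau$.
\end{lemma}

\begin{lemma}
\label{lem:derivatives}
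Suppose that Assumptions~\ref{asmp:sde} and~\ref{asmp:tau} hold. Let $u\in U$, and let $\psi\in L^2(\mu^u)$ be $\F_\tau$-measurable. Then $u'\mapsto\E^{u'}[\psi]$ is defined on a neighbourhood of $u$ in $V$ and is analytic at $u$. Its $n$-th Fr\'echet derivative at $u$ is
\[
 (v_1,\ldots,v_n)\mapsto\E^u[\psi\,H_n(v_1,\ldots,v_n)].
\]
\end{lemma}

\begin{proof}
For $\Vrt v_V<r$, Lemma~\ref{lem:key} gives $\E^{u+v}[\psi]=\sum_n\E^u[\psi H_n(v)]/n!$. The $n$-th term is at most $C\Vrt\psi_{L^2(\mu^u)}(\Vrt v_V/r)^n$ in absolute value.
\end{proof}

The formula in \cite[Lemma 3.7]{Lie21} retains only the term $\pi=\emptyset$ of $H_n$.

\section{Convexity}
\label{sec:convexity}

For $\lambda>0$, define
\begin{equation*}
 \Phi(u):=\E^u[\phi_\tau+\lambda\Ang u_\tau].
\end{equation*}
By the It\^o isometry, this is the objective from the introduction whenever $\E^u[\tau]<\infty$. For $u,u'\in U$, equations \eqref{eq:reweight} and \eqref{eq:shift} show that $\frac12\E^u[\Ang{u-u'}_\tau]$ is the relative entropy of $\mu^u$ with respect to $\mu^{u'}$ on $\F_\tau$. We first show that $\Phi$ need not be convex.

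\begin{example}
\label{exa:counter}
Let $d=1$, $f=1$, $g=0$ and $X_0=0$. Let $\tau$ be the exit time from $(-1,1)$, and take $\phi_t=4t$ and $\lambda=1$. Under $\mu^u$, an increment $B_{n+1}-B_n>2+\Vrt u_V$ forces $\tau\leq n+1$. Hence $\tau$ has geometric tails, and we may take $U=V$. The functional $\phi_\tau$ is nonnegative, nonconstant and square integrable, so all hypotheses of \cite[Theorem 4.10]{Lie21} hold.

For a constant control $a\neq0$, stopping the martingale $e^{-2aX_t}$ gives $\E^a[X_\tau]=\tanh a$. Stopping $B_t=X_t-at$ then gives
\begin{equation*}
 m(a):=\E^a[\tau]=\frac{\tanh a}{a},\qquad
 \Phi(a)=(4+a^2)\,m(a)=4-\frac{a^2}{3}+O(a^4),
\end{equation*}
while $m(0)=1$. We draw three conclusions.
\begin{enumerate}
 \item[(a)] Since $\Phi''(0)=-\frac23$, the map $\Phi$ is not convex.
 \item[(b)] For $u=0$ and $v=w=1$, we have $M^{v,u}_\tau=\pm1$. Thus \eqref{eq:old2} gives $\E^0[4\tau+2]=6$ instead of $-\frac23$. Similarly, \cite[Lemma 3.7]{Lie21} gives $4$ for the second derivative of $4m$ at $0$, instead of $-\frac83$.
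 \item[(c)] For $u=a$ and $v=1$, we have $\E^a[B_\tau^2]=m(a)$, and $\E^a[\tau B_\tau]=m'(a)$ by Lemma~\ref{lem:derivatives}. Stopping $B_t^3-3tB_t$, which is justified by $\abs{B_{t\wedge\tau}}\leq1+\abs a\tau$, gives $\E^a[B_\tau^3]=3m'(a)$. Thus \eqref{eq:old1} gives
 \[
  (4+3a^2)m'(a)+2am(a)=\Phi'(a)+2a^2m'(a).
 \]
 This differs from $\Phi'(a)$ for every $a\neq0$.
\end{enumerate}
\end{example}

\begin{remark}
Convexity also fails on a fixed horizon. With the same SDE, the choices $\tau=1$, $\phi_\tau=\cos X_1$ and $\lambda=\frac14$ give $\Phi(a)=e^{-1/2}\cos a+a^2/4$, so $\Phi''(0)<0$. On the other hand, the conclusion of \cite[Example 4.7]{Lie21} is true: relative entropy need not be convex in the drift. In Example~\ref{exa:counter}, the entropy of $\mu^a$ relative to $\mu^0$ is $\frac12a\tanh a$, whose second derivative $(1-a\tanh a)/\cosh^2a$ is negative at $a=2$.
\end{remark}

To state the corrected theorem, put
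\begin{equation*}
 Y_u:=\phi_\tau+\lambda\big(\Ang u_\tau+2M^{u,u}_\tau\big).
\end{equation*}
We say that $u,u'\in U$ \emph{agree up to $\tau$} if, almost surely, $u(t,X)=u'(t,X)$ for almost every $t\leq\tau$. Since $(ff^\top)^+$ is positive definite on the range of $f$, this is equivalent to $\E^u[\Ang{u-u'}_\tau]=0$.

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{asmp:sde} and~\ref{asmp:tau} hold, and that $\phi_\tau\in L^2(\mu^u)$ for every $u\in U$.
\begin{enumerate}
 \item[(i)] For each $u\in U$, the map $\Phi$ is defined on a neighbourhood of $u$ in $V$ and is analytic at $u$. Its first two Fr\'echet derivatives are
 \begin{align}
  D\Phi(u)(v)&=\E^u[Y_uM^{v,u}_\tau]=\mathrm{Cov}^u(Y_u,M^{v,u}_\tau),\label{eq:new1}\\
  D^2\Phi(u)(v,w)&=\E^u\big[Y_u\big(M^{v,u}_\tau M^{w,u}_\tau-\Ang{v,w}_\tau\big)+2\lambda\Ang{v,w}_\tau\big].\label{eq:new2}
 \end{align}
 More generally, for $n\geq1$ and with $H_{-1}:=0$,
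 \begin{equation}
 \label{eq:newn}
  D^n\Phi(u)(v,\ldots,v)=\E^u\big[Y_uH_n(v)+\lambda n(n-1)\Ang v_\tau H_{n-2}(v)\big].
 \end{equation}
 \item[(ii)] If $u^*\in U$ satisfies $D\Phi(u^*)(v)=0$ for all $v\in V$, then
 \begin{equation}
 \label{eq:gap}
  \Phi(u)-\Phi(u^*)=\lambda\,\E^u[\Ang{u-u^*}_\tau],\qquad u\in U.
 \end{equation}
 Hence $u^*$ minimises $\Phi$ over $U$, and every minimiser or critical point in $U$ agrees with $u^*$ up to $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:shift},
\begin{equation}
\label{eq:square}
 Y_u+\lambda\Ang v_\tau=\phi_\tau+\lambda\Ang{u+v}_\tau+2\lambda M^{u,u+v}_\tau .
\end{equation}
If $\tau$ and $\phi_\tau$ are $\mu^{u+v}$-integrable, then the last term has $\mu^{u+v}$-mean zero, so
\begin{equation}
\label{eq:identity}
 \Phi(u+v)=\E^{u+v}[Y_u+\lambda\Ang v_\tau].
\end{equation}
This applies if $u+v\in U$. By Lemma~\ref{lem:key}, it also applies if $\Vrt v_V<r$. Moreover, \eqref{eq:square} and \eqref{eq:bracket} show that $Y_u\in L^2(\mu^{u'})$ for all $u,u'\in U$.

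(i) For $\Vrt v_V<r$, equation \eqref{eq:identity} and Lemma~\ref{lem:key} give
\[
 \Phi(u+v)=\sum_{n=0}^\infty\frac1{n!}\E^u\big[(Y_u+\lambda\Ang v_\tau)H_n(v)\big].
\]
Collect the terms of degree $n$ in $v$. By \eqref{eq:bracket} and \eqref{eq:key}, their sum is bounded by $C'(\Vrt v_V/r)^n$, with $C'$ independent of $n$. This proves analyticity and \eqref{eq:newn}. The cases $n=1,2$, together with polarisation, give \eqref{eq:new1} and \eqref{eq:new2}.

(ii) Put $w:=u-u^*$ and $h(t):=\E^{u^*+tw}[Y_{u^*}]$. Since $U$ is convex, Lemma~\ref{lem:derivatives} shows that $h$ is real analytic on $[0,1]$. We claim that it is constant near $0$.

For small $t>0$, let $K$ be $\Ex(M^{tw,u^*})$ stopped at $\tau$. This continuous adapted process has a nonnegative predictable version on $\mathbf W$, so $v_k:=t(K\wedge k)w$ belongs to $V$ for each $k\in\mathbb N$. By Lemma~\ref{lem:key}, $K$ is an $L^2(\mu^{u^*})$-bounded martingale. The It\^o isometry and dominated convergence therefore give
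\[
 K_\tau-1=t\int_0^\tau K_s\ud M^{w,u^*}_s=\lim_{k\to\infty}M^{v_k,u^*}_\tau\quad\text{in }L^2(\mu^{u^*}).
\]
Thus, by \eqref{eq:new1},
\[
 h(t)-h(0)=\E^{u^*}[Y_{u^*}(K_\tau-1)]=\lim_{k\to\infty}D\Phi(u^*)(v_k)=0,
\]
which proves the claim. By analyticity, $h(1)=h(0)=\Phi(u^*)$. Now \eqref{eq:identity} gives $\Phi(u)=h(1)+\lambda\E^u[\Ang w_\tau]$, which is \eqref{eq:gap}. Hence every critical point in $U$ is a minimiser, and the right-hand side of \eqref{eq:gap} vanishes at every minimiser.
\end{proof}

Taking $\phi=0$ and $\lambda=\frac12$ in \eqref{eq:newn} gives all derivatives of the relative entropy. This corrects \cite[Lemmas 3.9 and 3.10]{Lie21}. The identification of controls in (ii) is unavoidable, since the values of a control after $\tau$ do not affect $\Phi$. We do not assert that a critical point exists.

\section{Application to first exit stochastic optimal control problems}
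\label{sec:application}

Let $\tau$ be the exit time from a bounded open set, and let
\[
 \phi_t=\int_0^tk_{\mathrm{run}}(s,X_s)\ud s+k_{\mathrm{term}}(t,X_t).
\]
The method of \cite{HS} applies gradient descent to $a\mapsto\Phi(u^a)$, where $u^a=\sum_{k=1}^Na_kb_k$ for fixed $b_1,\ldots,b_N\in V$.

\begin{corollary}
Suppose that Assumptions~\ref{asmp:sde} and~\ref{asmp:tau} hold, and that $k_{\mathrm{run}}$ and $k_{\mathrm{term}}$ are bounded and Borel measurable. Then the conclusions of Theorem~\ref{thm:main} hold. If $u^a\in U$, then the gradient and Hessian of $a\mapsto\Phi(u^a)$ have entries \eqref{eq:new1} and \eqref{eq:new2}, with $u=u^a$, $v=b_k$ and $w=b_\ell$.
\end{corollary}

\begin{proof}
Since $\abs{\phi_\tau}$ is at most a constant times $1+\tau$, the theorem applies. The second statement is the chain rule.
\end{proof}

Example~\ref{exa:counter} is a first exit problem with running cost $4$. It therefore also contradicts the convexity statements for such problems in \cite[Corollary 5.1]{Lie21} and \cite{Lie16}.

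The example shows in addition that Theorem~\ref{thm:main}(ii) needs the derivative to vanish on all of $V$. For $N=1$ and $b_1=1$, the function $(4+a^2)m(a)$ is even, tends to infinity as $\abs a\to\infty$, and has a strict local maximum at $0$. It thus has at least two minimisers, and gradient descent started at $0$ reaches neither.

On all of $V$, the same example has the critical point $u^*(t,X)=2\tanh(2X_t)$. Indeed, It\^o's formula for $2\log\cosh(2X_t)$ under $\mu^{u^*}$ shows that $Y_{u^*}$ is the constant $2\log\cosh2$, so \eqref{eq:new1} vanishes. By the theorem, $u^*$ is optimal.

\section{Proofs}
\label{sec:proofs}

It remains to prove the key estimate.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Set $r:=\alpha\sqrt{\kappa_u/10}$ and $C^2:=2\,\E^u[e^{\kappa_u\tau}]^{1/2}$, and write $M:=M^{v,u}$. First let $\Vrt v_V\leq r$, so that $10\Ang v_\tau\leq\kappa_u\tau$ by \eqref{eq:bracket}. The definition \eqref{eq:hermite} gives, for every $n$,
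\[
 \abs{H_n(v)}/n!\leq\exp\big(\abs{M_\tau}+\tfrac12\Ang v_\tau\big).
\]
Now $\exp(\pm2M_\tau+\Ang v_\tau)=\Ex(\pm4M)_\tau^{1/2}e^{5\Ang v_\tau}$. Also $\E^u[\Ex(\pm4M)_\tau]\leq1$, because $\Ex(\pm4M)$ is a nonnegative supermartingale. By the Cauchy--Schwarz inequality,
\[
 \Vrt{H_n(v)/n!}_{L^2(\mu^u)}^2
 \leq\sum_\pm\E^u\big[\Ex(\pm4M)_\tau^{1/2}e^{5\Ang v_\tau}\big]
 \leq2\,\E^u\big[e^{10\Ang v_\tau}\big]^{1/2}\leq C^2 .
\]
For arbitrary $v\neq0$, apply this to $rv/\Vrt v_V$ and use the homogeneity of $H_n$ to obtain \eqref{eq:key}.

If $\Vrt v_V<r$, then \eqref{eq:key} shows that the series \eqref{eq:hermite} converges in $L^2(\mu^u)$, necessarily to its almost sure limit $Z(v)$. Since $\E^u[e^{\Ang v_\tau/2}]<\infty$, Novikov's criterion \cite[Chapter VIII, \S1]{RY} shows that $\Ex(M)$ stopped at $\tau$ is a uniformly integrable martingale. Its terminal value is in $L^2(\mu^u)$, so it is $L^2$-bounded. Finally, $\E^u[Z(v)]=1$, so \eqref{eq:reweight} gives $\mu^{u+v}(\tau<\infty)=1$ and identifies $Z(v)$ as the density.
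\end{proof}

\end{document}
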